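# Dimension and Absolute Continuity in the Random Actions Model under Persistent Disagreement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the random actions model of opinion dynamics on an arbitrary finite network whose stubborn agents disagree, so that other agents may fluctuate forever. We express the Hausdorff dimension of the stationary joint law of the opinions through entropy rates of linear statistics. The formula holds for every algebraic step size, and for all other step sizes outside a set of Hausdorff dimension zero. We also find a threshold for the existence of a density, which compares an entropy rate $\kappa$ with the forgetting rate $\chi$. The law is singular if $\kappa<\chi$. It has a density if $\kappa>\chi$ and the step size avoids a set of dimension zero that does not depend on the network. The case $\kappa=\chi$ is left open. The same results hold, in every dimension, for self-similar measures generated by homotheties with a common ratio.

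## I. Introduction

In models with continuous opinions and discrete actions [1], agents see what their neighbors do but not what they think. In the Random Actions (RA) model of Leshem and Scaglione [2], the agents draw conditionally independent actions $a_{t,i}\sim\mathrm{Bernoulli}(x_{t,i})$ and update their opinions by

$$x_{t+1}=(1-\alpha)x_t+\alpha Wa_t, \tag{1}$$

where $W$ is a stochastic trust matrix and $\alpha\in(0,1)$ is the step size.

Abrahamsson, Danev and Larsson [3] proved that every maximal strongly connected component, meaning one that listens to no outsider, converges almost surely to $\mathbf 0$ or $\mathbf 1$. The network reaches consensus exactly when these limits agree. Conflicting limits are therefore the only source of lasting disagreement in the model. For that case, [3] shows a simulation in which two agents fluctuate indefinitely. We ask what the law of such fluctuations looks like: do the opinion profiles fill a continuum, or are they confined to a fractal set?

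The simplest instance is already classical. If one agent trusts two opposed stubborn agents equally, its stationary actions are fair coins. The opinion of an agent who listens only to it is then a *Bernoulli convolution* with parameter $\lambda=1-\alpha$. Such laws have been noticed in gossip models [4] and in mean-field opinion models [5]. They are singular for $\lambda<1/2$, and also when $1/\lambda\in(1,2)$ is a Pisot number [6]. They have a density for almost every $\lambda>1/2$ [7], and in fact outside a set of dimension zero [8], by an argument that builds on [9].

Much is now known about self-similar measures on the line. Algebraic contraction ratios were treated in [10], and the preprint [11] gives an entropy-rate formula for the dimension of all such measures. For dependent digits, the dimension is known under exponential separation [12], and typical absolute continuity is known under a transversality condition [13].

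A network poses two further difficulties. First, the actions depend on the opinions, so the digits have infinite memory and their law changes with $\alpha$. Second, the joint law lives in several dimensions, and the maps in (1) are homotheties, whose linear parts preserve every subspace. Hochman's theorem in $\mathbb R^D$ [14] leaves open a loss of dimension when invariant subspaces exist. Solomyak [15] points to this lack of irreducibility as an obstacle to proving absolute continuity outside special symmetric cases, even for independent digits.

## II. Contributions

Our main result, Theorem 1, applies to any $D$ linear statistics of the stationary opinions, including the full profile. For a subspace $V\subseteq\mathbb R^D$, let $h(V)$ be the entropy rate of the projection onto $V$, defined in (3), and let $\chi=\log\frac1{1-\alpha}$. Under an arithmetic condition that holds for all algebraic $\alpha$ and fails only on a set of dimension zero, the dimension of the law is

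$$\inf_V\{D-\dim V+h(V)/\chi\}.$$

Let $\kappa=\inf_{V\ne\{0\}}h(V)/\dim V$. The law is singular if $\kappa<\chi$. Outside a fixed zero-dimensional set of step sizes, it has a density if $\kappa>\chi$. No separation, transversality or genericity is required of the trust weights.

Corollary 1 bounds the threshold in terms of $W$. Corollary 2 gives it explicitly for independent digits. Table I places these results among earlier ones.

**Table I.** Status of the two questions. Each entry is subject to the hypotheses of the cited result.

| Setting | Dimension | Density |
|---|---|---|
| Line, independent digits | [9], [10], [11] | [7], [8] |
| Line, dependent digits | [12] | [13], under transversality |
| Homotheties of $\mathbb R^D$ with a common ratio, independent digits | Special cases in [14]; Corollary 2 | Special cases, see [15]; Corollary 2 |
| RA model, joint law | Theorem 1 | Theorem 1 |

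Several ideas in the proof come from earlier work.

- The alternative between saturation along a subspace and absence of fine-scale entropy is Hochman's [9], [14].
- Decompositions into two-point laws, and the accumulation of small gains from disjoint blocks of digits, appear in [16]–[18].
- Combining full dimension with Fourier decay is due to Shmerkin [8], and was adapted to random convolutions in [19]. The decay comes from a variant of the Erdős–Kahane argument [20].
- Regeneration for processes with infinite memory is classical; see [21].

The main new step is a packing argument (Lemmas 2–6) that works for arbitrary real digits, and hence for all projections at once. Our proofs use only textbook results.

Section III defines the models and Section IV contains the results. Sections V and VI discuss their scope. The lemmas are proved in the appendix.

## III. Models and Definitions

Throughout, $\lambda=1-\alpha$ and $\chi=\log(1/\lambda)$. Logarithms are natural, $H$ is Shannon entropy and $H_2$ is the binary entropy function. The norm $|\cdot|$ is the maximum norm, $\lfloor\cdot\rfloor$ acts coordinatewise, and $\pi_V$ is the orthogonal projection onto $V$. The positive constants $c$ and $C$ may change from line to line.

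### A. The RA model

We consider (1) with $N$ agents. Some agents are *stubborn*: they have $w_{ii}=1$ and opinion $0$ or $1$. We assume that every other agent is joined to a stubborn agent by a chain of positive trusts.

This setting describes the long-run behavior of every finite network. Indeed, each maximal component converges to $\mathbf 0$ or $\mathbf 1$ by [3, Theorem 2]. An action opposite to the limit pushes some member a fixed distance away from that limit, so the actions of the component are eventually constant. Maximal components evolve autonomously. Conditionally on their trajectories, they therefore act as stubborn agents from some time on.

By Lemma 1 below, there is a stationary process $(x_t,a_t)_{t\in\mathbb Z}$ with

$$x_0=\alpha\sum_{k\ge0}\lambda^kWa_{-1-k}. \tag{2}$$

For a real $D\times N$ matrix $B$, we thus have $Bx_0=\sum_{k\ge0}\lambda^ks_k$, where $s_k=\alpha BWa_{-1-k}$. Suitable choices of $B$ give one opinion, the average opinion, or the joint opinions of any group.

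### B. Entropy rates and dimension

Let $(s_k)_{k\ge0}$ be a stationary sequence of *digits* in a finite set $\mathcal D\subset\mathbb R^D$. We call it *regenerative* if, on some probability space, it is a concatenation $\omega_0\omega_1\omega_2\cdots$ of independent finite words, where $\omega_1,\omega_2,\dots$ are nonempty, identically distributed and of finite mean length.

For a subspace $V\subseteq\mathbb R^D$, define

$$h(V)=\lim_{n\to\infty}\frac1nH\Big(\pi_V\sum_{k<n}\lambda^ks_k\Big). \tag{3}$$

The limit exists by subadditivity. Put

$$d_*=\inf_V\Big\{D-\dim V+\frac{h(V)}\chi\Big\},\qquad \kappa=\inf_{V\ne\{0\}}\frac{h(V)}{\dim V}. \tag{4}$$

Then $d_*\le D$, with strict inequality exactly when $\kappa<\chi$.

We say that a probability measure $\nu$ *has dimension* $d$ if its lower local dimension

$$\liminf_{r\to0}\frac{\log\nu\{z:|z-y|\le r\}}{\log r}$$

equals $d$ for $\nu$-almost every $y$. Recall that the lower local dimension is at least $d$ almost everywhere if and only if $\nu$ vanishes on Borel sets of Hausdorff dimension less than $d$ [22, Ch. 10].

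We call $\lambda$ *tame* if there is an $A$ with the following property. For every $n\ge2$ and every integer polynomial $P$ of degree at most $n$ with coefficients bounded by $2^n$ in absolute value,

$$P(\lambda)=0\quad\text{or}\quad|P(\lambda)|\ge\exp(-n^A).$$

Algebraic numbers are tame by Liouville's inequality, and positive integer powers of tame numbers are tame. If $\lambda$ is not tame, then for infinitely many $n$ it lies within $\exp(-n^3)$ of a root of one of these $\exp(O(n^2))$ polynomials. Hence the numbers that are not tame form a set of Hausdorff dimension zero.

### C. Probability model

For a finite or infinite word $\omega=(d_0,d_1,\dots)$, write $\omega(\lambda)=\sum_k\lambda^kd_k$.

A *word model* is an i.i.d. sequence of pairs $(e_j,\omega_j)_{j\ge1}$. Here $\omega_j$ is a nonempty word over $\mathcal D$, and its *type* $e_j$ takes countably many values and determines the length $\ell_j$ of $\omega_j$. We require $\bar\ell=\mathbb E\ell_1<\infty$. Let $\mathcal E$ be the $\sigma$-algebra generated by all types. Given $\mathcal E$, the words are independent and their positions are known.

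Put $t_n=\ell_1+\dots+\ell_n$ and

$$X_n=(\omega_1\cdots\omega_n)(\lambda),\qquad X_\infty=\lim_nX_n,\qquad Z_n=\sum_{j\le n}\lambda^{-t_j}\omega_j(\lambda).$$

Reversing the order of the first $n$ pairs turns $Z_n$ into $\lambda^{-t_n}X_n$. Moreover,

$$Z_{m+n}=Z_m+\lambda^{-t_m}Z_n',\qquad|Z_m|\le C\lambda^{-t_m}, \tag{5}$$

where $Z'_n$ is formed from the pairs $m+1,\dots,m+n$. Finally, define

$$b_n=H(\lfloor Z_n\rfloor\mid\mathcal E),\qquad\beta=\limsup_n\frac{b_n}{n\bar\ell\chi},\qquad g(V)=\lim_n\frac{H(\pi_VX_n\mid\mathcal E)}{n\bar\ell}.$$

By subadditivity, the last limit exists and equals the infimum over $n$.

## IV. Results

The strategy is as follows. We first cut the RA process into independent words. Lemmas 2–7 then bound from below the dimension of a word model given its types. The types can be chosen to carry very little entropy, so this bound transfers to the RA model. To obtain a density, we set aside a small part of the randomness to supply Fourier decay.

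**Lemma 1.** *The RA model has a stationary version satisfying (2). From every initial state with the prescribed stubborn opinions, $x_t$ converges in distribution to the stationary law. The sequence $(a_{-1-k})_{k\ge0}$ is regenerative.*

We say that a vector $v$ has *scale* $k\in\mathbb Z$ if $\lambda^{k+1}<|v|\le\lambda^k$. Let $K_n$ be the set of scales of the nonzero vectors in

$$\Gamma_n=\Big\{\sum_{i=1}^n\lambda^{-i}d_i:\ d_i\in\mathcal D-\mathcal D\Big\}.$$

The sets $K_n$ increase with $n$. We have no bound on their largest elements, but we can control their size and shape.

**Lemma 2.** *For $n\ge2$, the set $K_n$ has at most $Cn\log n$ elements. If $\lambda$ is tame, then $K_n$ is covered by at most $C$ intervals of length $n^C$.*

For a finitely supported probability measure $\mu$, the *pair mass* $\mathrm{pm}_k(\mu)$ is the largest value of $\sum_iq_i$ subject to

$$\sum_iq_i\frac{\delta_{y_i}+\delta_{y'_i}}2\le\mu,\qquad q_i\ge0,\qquad y_i-y_i'\text{ has scale }k. \tag{6}$$

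**Lemma 3.** *There is a constant $C_1\ge e$, depending only on $\lambda$ and $D$, such that every $Y$ with a finitely supported law $\mu$ satisfies*

$$H(Y\mid\lfloor Y\rfloor)\le\sum_{k\ge0}\Phi(\mathrm{pm}_k(\mu)),\qquad\Phi(p)=p\log(C_1/p).$$

Next we identify the directions in which the law of $Z_n$ becomes flat. Let $\Xi$ be an independent standard Gaussian vector, and let $f_{n,s}$ be the density of $Z_n+s\Xi$ given $\mathcal E$. Define

$$\rho_s(v)=\lim_{n\to\infty}\|f_{n,s}(\cdot-v)-f_{n,s}\|_1.$$

Convolution contracts $L^1$, so the norm is nonincreasing in both $n$ and $s$. The function $\rho_s$ is even, subadditive and Lipschitz. Hence $\{v:\rho_s(v)=0\text{ for all }s>0\}$ is a closed subgroup of $\mathbb R^D$. Let $U$ be the largest linear subspace that it contains.

**Lemma 4.** *The subspace $U$ is almost surely constant. If $u\in U$ is nonzero, then $\beta\ge1+\beta'$, where $\beta'$ belongs to the word model obtained by projecting all digits onto $u^\perp$.*

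Fix an integer $L>\bar\ell$ and put

$$p_n(k)=\mathbb E\big[\mathrm{pm}_k\big(\mathrm{Law}(Z_n\mid\mathcal E)\big)\,\mathbf 1\{t_n\le Ln\}\big].$$

If no direction becomes flat, then disjoint blocks of digits can supply only a bounded amount of pair mass.

**Lemma 5.** *Suppose that $U=\{0\}$ and that the possible word lengths have greatest common divisor $1$. There are constants $k_0$ and $M$ such that*

$$\sum_ip_{n_i}(k_i)\le M$$

*whenever all $k_i\ge k_0$ and the intervals $[k_i,k_i+Ln_i)$ are disjoint.*

Together, these lemmas yield the central estimate.

**Lemma 6.** *If $\lambda$ is tame, then every word model satisfies*

$$\beta\ge\inf_V\{D-\dim V+g(V)/\chi\}.$$

**Lemma 7.** *Let $0<d<\beta$. Almost surely, $\mathrm{Law}(X_\infty\mid\mathcal E)$ is an increasing limit of measures, each of which gives mass $O(r^d)$ to balls of radius $r$, uniformly in the center.*

For the last lemma, call an infinite set $T$ of nonnegative integers *regular* if the upper density of the union of its gaps of length greater than $G$ tends to zero as $G\to\infty$. By the law of large numbers, a renewal set with finite mean gap is almost surely regular.

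**Lemma 8.** *There is a set $\mathcal X_0\subset(0,1)$ of Hausdorff dimension zero such that, for every $\lambda\notin\mathcal X_0$ and every regular $T$, there are $c,C>0$ with*

$$\prod_{t\in T}|\cos(\pi\eta\lambda^t)|\le C|\eta|^{-c}\qquad\text{for all }\eta\ne0.$$

Let $\mathcal X$ consist of $\mathcal X_0$ and the numbers in $(0,1)$ that are not tame. This set has Hausdorff dimension zero and does not depend on the model.

**Theorem 1.** *Let $(s_k)$ be a stationary regenerative sequence in a finite subset of $\mathbb R^D$, and let $\nu$ be the law of $X=\sum_k\lambda^ks_k$. In particular, $\nu$ may be the law of $Bx_0$ in the RA model, for any network as in Section III-A and any $B$.*

*(i) If $\lambda$ is tame, then $\nu$ has dimension $d_*$.*

*(ii) If $\kappa<\chi$, then $\nu$ is singular with respect to Lebesgue measure on $\mathbb R^D$.*

*(iii) If $\kappa>\chi$ and $\lambda\notin\mathcal X$, then $\nu$ is absolutely continuous.*

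*Proof.* Lemma 1 shows that the RA model is covered. Write the digit sequence as $\omega_0\omega_1\cdots$, and let $\mu$ be the law of $X_\infty=(\omega_1\omega_2\cdots)(\lambda)$. Then $\nu$ is a countable mixture of homothetic images of $\mu$.

*Upper bound and part (ii).* Given $\pi_V\sum_{k<n}\lambda^ks_k$, there are at most $C\lambda^{-n(D-\dim V)}$ possibilities for $\lfloor\lambda^{-n}X\rfloor$. Therefore

$$\limsup_n\frac{H(\lfloor\lambda^{-n}X\rfloor)}{n\chi}\le d_*.$$

By Fatou's lemma, the mean of the lower local dimension of $\nu$ is at most $d_*$. If $\kappa<\chi$, then $d_*<D$, so neither $\nu$ nor $\mu$ is absolutely continuous.

Now $\mu$ is the unique probability measure fixed by the random contraction $y\mapsto\omega_1(\lambda)+\lambda^{\ell_1}y$. This operation is a countable mixture of affine bijections, so it also fixes the absolutely continuous part of $\mu$. That part is therefore $0$ or $\mu$, which proves (ii).

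*Passing from digits to words.* We claim that, for each $V$,

$$H(\pi_VX_n)\ge n\bar\ell\,h(V)-o(n). \tag{7}$$

Let $n'=\lfloor n\bar\ell\rfloor$, and let $\ell_0$ be the length of $\omega_0$. Record the first $\min(\ell_0,n')$ digits. If $\ell_0<n'$, also record the integer $\ell_0+t_n-n'$ and the digits between positions $\ell_0+t_n$ and $n'$. By the $L^1$ law of large numbers, this record has expected length $o(n)$, and hence entropy $o(n)$. Together with $\pi_VX_n$, it determines $\pi_V\sum_{k<n'}\lambda^ks_k$. This proves (7).

*Part (i).* Concatenate the words in groups of $q$, and let the type of a group be its length. A positive integer variable with mean $q\bar\ell$ has entropy at most $\log(eq\bar\ell)$. By (7), the resulting word model satisfies

$$g(V)\ge h(V)-\varepsilon_q\quad\text{for all }V,\qquad\varepsilon_q=\frac{\log\big(2e(D+1)q\bar\ell\big)}{q\bar\ell}. \tag{8}$$

The extra factor $2(D+1)$ will be needed below. Lemma 6 gives $\beta\ge d_*-\varepsilon_q/\chi$. By Lemma 7, $\mu$ vanishes on Borel sets of dimension less than this number. Letting $q\to\infty$, we find that the lower local dimension of $\nu$ is at least $d_*$ almost everywhere. Its mean is at most $d_*$, so (i) follows.

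*Part (iii).* Fix $q$ with $\varepsilon_q<\kappa-\chi$. From now on, a word means a group of $q$ original words. By (8), $g(V)>0$ for every line $V$. Thus no nonzero linear functional of $\omega(\lambda)$ is determined by the length of $\omega$. We can therefore choose pairs of words $v_i,v_i'$, $1\le i\le D$, all of positive probability, such that $v_i$ and $v_i'$ have equal length and the vectors

$$\Delta_i=v_i'(\lambda)-v_i(\lambda)$$

form a basis of $\mathbb R^D$.

Choose $\varepsilon\in(0,1/D)$ so small that $\frac\varepsilon2\sum_i(\delta_{v_i}+\delta_{v'_i})$ is dominated by the law of a word. We generate each word as follows. For each $i$, with probability $\varepsilon$ the word has type $i$, and a fair coin chooses between $v_i$ and $v_i'$. Otherwise the word is drawn from the normalized remainder of its law, and its type is the pair $(0,\text{length})$.

Replacing every word of type $i$ by $v_i$ gives a new word model, whose infinite sum we call $Y$. We have

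$$X_\infty=Y+Y',\qquad Y'=\sum_{i=1}^D\sum_{t\in T_i}\sigma_t\lambda^t\Delta_i,$$

where $T_i$ is the set of starting positions of words of type $i$, and the $\sigma_t\in\{0,1\}$ are the coins. Given $\mathcal E$, the variables $Y$ and $Y'$ are independent.

The type and the coin of one word have joint entropy at most $q\bar\ell\varepsilon_q$. Hence (8) also holds for the new model, so $g(V)\ge\chi\dim V$ for every $V$. Lemma 6 gives $\beta\ge D$.

The sets $T_i$ are almost surely regular. The conditional Fourier transform of $Y'$ has modulus

$$\prod_i\prod_{t\in T_i}|\cos(\pi\lambda^t\,\xi\cdot\Delta_i)|.$$

The $\Delta_i$ form a basis, so Lemma 8 bounds this by $C|\xi|^{-c}$. The constants depend on the types, and we may take $c<1/2$.

By Lemma 7, applied along a sequence $d\uparrow D$, the conditional law of $Y$ is an increasing limit of measures $\mu'$ with finite $(D-2c)$-energy. In Fourier terms [23, Ch. 3], this says that

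$$\int|\widehat{\mu'}(\xi)|^2|\xi|^{-2c}\,d\xi<\infty.$$

By Plancherel's theorem, the convolution of each $\mu'$ with the conditional law of $Y'$ has an $L^2$ density. Thus $\mathrm{Law}(X_\infty\mid\mathcal E)$ is almost surely absolutely continuous. So are $\mu$ and $\nu$. ∎

### A. Explicit thresholds

For transcendental $\lambda$, the rate (3) can be bounded below by the randomness produced in one step.

**Lemma 9.** *Let $(s_k)$ be stationary with values in a finite subset of $\mathbb K^D$, where $\mathbb K\subset\mathbb R$ is a field over which $\lambda$ is transcendental. For every $V$ there is a subspace $V'$ with $\dim V'\ge\dim V$ and*

$$h(V)\ge H(\pi_{V'}s_0\mid s_1,s_2,\dots).$$

The mean opinion $m=\mathbb Ex_0$ is the unique solution of $m=Wm$ with the prescribed stubborn values, and it does not depend on $\alpha$. Let $F=\{i:0<m_i<1\}$ be the set of *undecided* agents, assumed nonempty. All other agents have constant opinions and actions in the stationary regime.

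Let $Q$ be the restriction of $W$ to $F\times F$, and let $w_*$ be its largest entry. Put

$$H_*=\min_{i\in F}H_2(m_i),\qquad\tau=(I-Q)^{-1}Q\mathbf 1,\qquad\gamma=\max_{i\in F}\frac{w_*\tau_i}{4m_i(1-m_i)}.$$

**Corollary 1.** *(i) Suppose that the columns of $BW$ indexed by $F$ span $\mathbb R^D$, and that $\lambda\notin\mathcal X$ is transcendental. Then $Bx_0$ has a density if*

$$\chi<\min_{i\in F}\mathbb EH_2(x_{0,i}). \tag{9}$$

*In particular, it has a density if $\chi+\gamma\alpha<H_*$.*

*(ii) If $\chi>H_*$, then the joint law of the undecided opinions is singular.*

*Proof.* (i) Up to an additive constant, $\pi_Vs_k$ is the image of $(a_{-1-k,i})_{i\in F}$ under a linear map of rank $\dim V$. Apply Lemma 9 to these binary digits, with $\mathbb K=\mathbb Q$ and with the row space of that map. This gives $V'\subseteq\mathbb R^F$.

Choose $\dim V$ coordinate vectors whose projections onto $V'$ are independent. Condition on all earlier actions and on the remaining coordinates. The projection then determines the chosen coordinates, which are conditionally independent Bernoulli variables. Hence $h(V)\ge\dim V\cdot\min_i\mathbb EH_2(x_{0,i})$, and (9) implies $\kappa>\chi$.

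For the last claim, put $P=\lambda I+\alpha Q$. On the coordinates in $F$,

$$x_{t+1}-m=P(x_t-m)+\alpha Q(a_t-x_t).$$

The variables $a_{t,j}-x_{t,j}$ are uncorrelated and have variance at most $1/4$. Since $(P^tQ)_{ij}\le w_*$ and $\sum_tP^t=\alpha^{-1}(I-Q)^{-1}$,

$$\operatorname{Var}x_{0,i}\le\frac{\alpha^2}4\sum_{t\ge0}\sum_j(P^tQ)_{ij}^2\le\frac{\alpha w_*\tau_i}4.$$

Relative entropy is at most the chi-square divergence, so

$$H_2(m_i)-\mathbb EH_2(x_{0,i})\le\frac{\operatorname{Var}x_{0,i}}{m_i(1-m_i)}\le\gamma\alpha.$$

(ii) If $Q$ is not invertible, then (2) confines the undecided opinions to a hyperplane. Otherwise, let $V$ be spanned by the $i$th row of $Q^{-1}$. Then $\pi_Vs_k$ is a function of $a_{-1-k,i}$, so $\kappa\le H_2(m_i)$. Now apply Theorem 1(ii). ∎

Suppose, for instance, that $Q$ is invertible with entries $O(1/N)$, and that every undecided agent places at least a fixed amount of trust in each stubborn camp. Then $\gamma=O(1/N)$. Apart from the exceptional step sizes, the joint law passes from having a density to being singular within $O(1/N)$ of $\alpha=1-e^{-H_*}$.

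For independent digits the threshold is exact.

**Corollary 2.** *Let the $s_k$ be i.i.d. with a fixed finitely supported law on $\mathbb R^D$, and put $\kappa_0=\min_{V\ne\{0\}}H(\pi_Vs_0)/\dim V$. The law of $\sum_k\lambda^ks_k$ is singular for every $\lambda<e^{-\kappa_0}$. For all $\lambda$ outside a set of Hausdorff dimension zero, its dimension is*

$$\min_V\{D-\dim V+H(\pi_Vs_0)/\chi\},$$

*and it is absolutely continuous if $\lambda>e^{-\kappa_0}$.*

*Proof.* We always have $h(V)\le H(\pi_Vs_0)$, which gives the first claim. Exclude $\mathcal X$ and the countably many numbers that are algebraic over the field generated by the coordinates of the digits. By Lemma 9, both infima in (4) are then unchanged when $h(V)$ is replaced by $H(\pi_Vs_0)$. Apply Theorem 1. ∎

### B. A numerical example

Consider the nonconvergent example of [3, Figs. 4 and 8]. Agents 6 and 7 are undecided, and in the stationary regime

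$$x_{t+1,6}=\lambda x_{t,6}+\tfrac\alpha2(1+a_{t,7}),\qquad x_{t+1,7}=\lambda x_{t,7}+\tfrac\alpha2a_{t,6}.$$

Their means are $2/3$ and $1/3$. By Corollary 1(ii), their joint law is singular for every $\alpha>1-2^{2/3}/3=0.4708\ldots$

By symmetry, the two opinions have the same variance $v$. If $u$ is their covariance, stationarity gives

$$(2-\alpha)v=\lambda u+\alpha/18,\qquad(2-5\alpha/4)u=\lambda v.$$

Thus $u\le v/2$ and $v\le\alpha/(27-9\alpha)$. For $\alpha\le0.43$, the inequality $H_2(x)\ge4x(1-x)\log2$ yields

$$\mathbb EH_2(x_{0,i})\ge4(2/9-v)\log2>0.564>\chi.$$

The pair therefore has a joint density for all $\alpha\le0.43$ outside a set of dimension zero.

## V. Discussion

### A. The role of subspaces

On the line, one compares a single entropy rate with $\chi$. In a network, it is not enough that the total entropy rate exceeds $D\chi$. By Corollary 1(ii), one undecided agent whose actions are sufficiently predictable makes the joint law singular, however noisy the others are. Theorem 1 shows that, for tame $\lambda$, every loss of dimension is explained by a shortage of entropy in some family of linear statistics.

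### B. Exceptional step sizes and open cases

Corollary 1(i) cannot hold for every step size. The Bernoulli convolution network of Section I satisfies (9) at $\lambda=(\sqrt5-1)/2$, yet the listener's opinion has a singular law [6].

Tameness is an explicit condition that covers all rational step sizes. We have no comparable test for membership in $\mathcal X_0$, so Theorem 1(iii) does not certify a density at a prescribed $\alpha$. When $\kappa=\chi$ and $\lambda$ is tame, the law has full dimension, but we do not decide whether it has a density. We also do not prove that a general network has only one transition as $\alpha$ increases.

## VI. Conclusions

We have described the regime of the RA model that the consensus results of [2], [3] leave open. Outside a zero-dimensional set of step sizes, entropy rates of linear statistics determine the dimension of the stationary law. Away from the critical case, they also determine whether it has a density. The same proof gives an explicit threshold for self-similar measures generated by homotheties with a common ratio, in any dimension and again outside a zero-dimensional set of ratios.

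## Appendix

*Proof of Lemma 1.* For each $t\in\mathbb Z$ and each agent $i$ that is not stubborn, take independent variables with

$$\mathbb P(L_{t,i}=k)=\alpha\lambda^{k-1}\quad(k\ge1),\qquad\mathbb P(J_{t,i}=j)=w_{ij}.$$

Write $\zeta_t=(L_{t,i},J_{t,i})_i$, and set $a_{t,i}=a_{t-L_{t,i},\,J_{t,i}}$. Following these references reaches a stubborn agent almost surely, so all actions are well defined.

Given $(\zeta_r)_{r<t}$, the actions at time $t$ are independent, with mean vector $x_t=\alpha\sum_{k\ge0}\lambda^kWa_{t-1-k}$. This is a stationary solution of (1).

Let $W_0$ be the restriction of $W$ to the agents that are not stubborn. Couple two copies of the model by using the same uniform variables to draw their actions. The vector of expected absolute differences is then bounded by $(\lambda I+\alpha W_0)^t\mathbf 1$. This tends to zero because $W_0$ has spectral radius less than one.

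It remains to find regeneration times. Let $\zeta^*$ be a value in which every lag is $1$ and every agent refers to a trusted agent one step closer to the stubborn set. Put

$$R_T=\sup_{t\ge T,\ i}\big(L_{t,i}-(t-T)\big),\qquad\Sigma_T=(R_T,\zeta_{T-1},\dots,\zeta_{T-N}).$$

The variable $R_T$ is finite by the Borel–Cantelli lemma, and $R_{T-1}=\max(R_T-1,\max_iL_{T-1,i})$. Thus $\Sigma_T$ is a Markov chain on a countable set as $T$ decreases. It is stationary and ergodic, being a factor of an i.i.d. sequence.

Call $T$ a *cut* if $\Sigma_T=(1,\zeta^*,\dots,\zeta^*)$. This has positive probability because $\prod_{k\ge1}(1-\lambda^k)^N>0$. Hence cuts occur almost surely. The excursions between them are i.i.d., have finite mean length, and are independent of the initial segment.

At a cut $T$, the vector $a_{T-1}$ has a fixed value, and no action at a time $t\ge T$ refers to a time before $T-1$. For consecutive cuts $T<T'$, the actions in $[T,T')$ are therefore a fixed function of $\zeta_T,\dots,\zeta_{T'-1}$, and hence of the excursion. The same argument applies to the initial segment. ∎

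*Proof of Lemma 2.* Let $r$ be the cardinality of $\mathcal D-\mathcal D$, and choose an integer $q$ with $\lambda^{q-1}\le1/2$. Take a largest residue class of $K_n$ modulo $q$, with $M$ elements, and pick one vector of $\Gamma_n$ at each of these scales.

Successive norms decrease by a factor of more than two, so the $2^M$ subset sums are distinct. Each subset sum has the form

$$\sum_{i\le n}\ \sum_{d\in\mathcal D-\mathcal D}c_{i,d}\,\lambda^{-i}d,\qquad c_{i,d}\in\{0,\dots,M\}.$$

Hence $2^M\le(M+1)^{rn}$, which gives $M\le Cn\log n$. The set $K_n$ has at most $qM$ elements.

For the second claim, write each nonzero $v\in\Gamma_n$ as $\sum_dP_d(1/\lambda)\,d$, where the polynomials $P_d$ have degree at most $n$ and coefficients in $\{0,1\}$. Put $\tilde v=(P_d(1/\lambda))_d\in\mathbb R^r$. List the vectors $v$ in order of nondecreasing norm. Select those for which $\tilde v$ is outside the span of its predecessors. At most $r$ vectors are selected.

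Given $v$, let $v'$ be the last selected vector that is not later in the list. By Cramer's rule, $\tilde v$ is a combination of the selected vectors up to $\tilde v'$, with coefficients that are ratios of minors. Each minor is an integer polynomial in $1/\lambda$ of degree at most $rn$, with coefficients bounded by $r!\,n^r$. Its absolute value is at most $e^{Cn}$ and, by tameness, either zero or at least $\exp(-n^C)$.

Since $v$ is a fixed linear function of $\tilde v$, it follows that

$$|v'|\le|v|\le\exp(n^C)|v'|.$$

Thus every scale in $K_n$ is within $n^C$ of one of at most $r$ scales. ∎

*Proof of Lemma 3.* Take a maximizer in (6), and let $S_k$ be the set of atoms of $\mu$ at which the two measures have equal mass. Then $\mu(S_k)\le\mathrm{pm}_k(\mu)$. Every pair of atoms whose difference has scale $k$ meets $S_k$, since otherwise we could add that pair.

Color the half-open grid cubes of side $\lambda^{k+1}$ by their indices modulo $q=\lceil1/\lambda\rceil+2$. Two points whose difference has scale $k$ receive different colors. Let $Y_k$ be the color of $Y$ if $Y\in S_k$, and a blank symbol otherwise.

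Two distinct atoms with the same integer part differ at some scale $k\ge0$, and $Y_k$ distinguishes them. Hence

$$H(Y\mid\lfloor Y\rfloor)\le\sum_{k\ge0}H(Y_k)\le\sum_{k\ge0}\big[H_2(\mu(S_k))+\mu(S_k)D\log q\big].$$

Take $C_1=eq^D$. The lemma follows because $H_2(p)\le p\log(e/p)$ and $\Phi$ is increasing on $[0,1]$. ∎

*Proof of Lemma 4.* The subspace $U$ is the common zero set of the continuous functions $v\mapsto\rho_s(qv)$ with rational $s>0$ and $q$. It is therefore a measurable function of the types.

By (5) with $m=1$, it contains the corresponding subspace for the shifted sequence of types. The two dimensions have the same law, so the subspaces are almost surely equal. By ergodicity of the shift, $U$ is almost surely constant.

In the rest of the proof, all entropies are conditional on $\mathcal E$. We use two standard facts. Rotating, translating or boundedly dilating a grid changes entropy by $O(1)$. Also, $H(\lfloor Y\rfloor\mid\lfloor Y'\rfloor)=O(1)$ whenever $\mathbb E|Y-Y'|=O(1)$.

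We may thus assume that $u$ is the first coordinate vector. Let $\pi$ delete the first coordinate, and let $b_m'=H(\lfloor\pi Z_m\rfloor)$. Fix $m$ and put

$$q=\lceil\lambda^{-t_m}\rceil,\qquad Y=\lfloor Z_{m+n}+\Xi\rfloor,\qquad R=\lfloor Y/q\rfloor.$$

The chain rule gives

$$b_{m+n}+O(1)=H(Y)=H(R)+H(\pi Y\mid R)+H(Y_1\mid\pi Y,R).$$

By (5), we have $H(R)=b_n+O(1)$ and $H(R\mid Z_n')=O(1)$, with constants independent of $m$ and $n$. Since $Z_m$ and $Z_n'$ are conditionally independent,

$$H(\pi Y\mid R)\ge H(\pi Y\mid Z_n')-O(1)\ge b_m'-O(1).$$

Given $\pi Y$ and $R$, the integer $Y_1$ ranges over a block of $q$ consecutive values. Since $u\in U$, the total variation distance between the conditional laws of $Y$ and $Y+u$ tends to zero as $n\to\infty$. So does the distance between the conditional law of $Y$ and the law obtained by averaging it over each block.

Thus, for almost every sequence of types, the last entropy tends to $\log q\ge t_m\chi$. Fatou's lemma gives

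$$\liminf_n(b_{m+n}-b_n)\ge b'_m+m\bar\ell\chi-O(1).$$

Consequently $\beta\ge1+(b_m'-O(1))/(m\bar\ell\chi)$. Take the upper limit as $m\to\infty$. ∎

*Proof of Lemma 5.* A closed subgroup of $\mathbb R^D$ that contains no line is discrete. For a large integer $r\ge0$, the common zero set of the $\rho_s$ therefore misses the closed shell $\lambda^{r+1}\le|v|\le\lambda^r$ with probability close to one. By compactness of the shell and monotonicity in $s$, we can fix $r$ and $s,\delta>0$ such that the event

$$\mathcal G=\{\rho_s(v)\ge\delta\text{ for every }v\text{ of scale }r\}$$

has probability greater than $1-1/(32\bar\ell^2)$. By the renewal theorem, there is a $k_0$ such that

$$\mathbb P(t_j=k-r\text{ for some }j)\ge\frac1{2\bar\ell}\qquad\text{for }k\ge k_0.$$

It suffices to treat a finite family of intervals. Write $p_i=p_{n_i}(k_i)$ and $P=\sum_ip_i$. We may assume $P\ge1$.

Say that block $i$ *exists* if $t_j=k_i-r$ for some $j$ and the next $n_i$ words have total length at most $Ln_i$. In that case, let $Y_i$ be the contribution of these words to $Z_n$, for large $n$, and put

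$$\theta_i=\mathrm{pm}_r(\mathrm{Law}(Y_i\mid\mathcal E)).$$

Otherwise put $\theta_i=0$. The existing blocks consist of disjoint sets of words.

Multiplication by $\lambda^{-(k_i-r)}$ turns scale $k_i$ into scale $r$. The renewal property at the start of each block therefore gives

$$\frac{p_i}{2\bar\ell}\le\mathbb E\theta_i\le p_i,\qquad\mathbb E\theta_i\theta_{i'}\le p_ip_{i'}\quad(i\ne i').$$

For $S=\sum_i\theta_i$, we obtain $\mathbb ES\ge P/(2\bar\ell)$ and $\mathbb ES^2\le P+P^2\le2P^2$. By the Paley–Zygmund inequality, $S\ge P/(4\bar\ell)$ with probability at least $1/(32\bar\ell^2)$. This event meets $\mathcal G$, so it is enough to bound $S$ on $\mathcal G$ by a constant.

Fix a sequence of types in $\mathcal G$. By (6), we can realize the existing blocks independently as

$$Y_i=A_i+\sigma_iV_i.$$

Here $\sigma_i$ is a fair sign independent of $(A_i,V_i)$. The vector $2V_i$ has scale $r$ with probability $\theta_i$ and is zero otherwise.

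Take $n$ so large that $Z_n$ includes all the blocks, and put $Z=Z_n+s\Xi$. Let $\mathcal H$ be generated by all pairs $(A_i,V_i)$ and by the words outside the blocks. Given $\mathcal H$, each coordinate of $\sum_i\sigma_iV_i$ has variance at most $\sum_i|V_i|^2$, whose mean is at most $S$. The Gaussian entropy bound and Jensen's inequality show that the mutual information satisfies

$$I\big((\sigma_i)_i;Z\mid\mathcal H\big)\le\frac D2\log(1+S/s^2). \tag{10}$$

The signs are independent of each other and of $\mathcal H$. Hence the left side of (10) is at least $\sum_iI(\sigma_i;Z\mid A_i,V_i)$.

Given $(A_i,V_i)$, the two possible densities of $Z$ are translates of the density of $Z-Y_i$, at relative displacement $2V_i$. Convolving both with the law of $Y_i$ can only decrease their $L^1$ distance. That distance is therefore at least $\rho_s(2V_i)$. Pinsker's inequality gives

$$I(\sigma_i;Z\mid A_i,V_i)\ge\theta_i\delta^2/8.$$

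Thus $S\delta^2/8\le\frac D2\log(1+S/s^2)$, which bounds $S$ in terms of $D$, $s$ and $\delta$. ∎

*Proof of Lemma 6.* If the lengths have greatest common divisor $q>1$, regard each group of $q$ digits as one digit and replace $\lambda$ by $\lambda^q$. This preserves tameness, $\beta$ and $g(V)/\chi$. We may thus assume that the divisor is $1$.

We use induction on $D$, the case $D=0$ being trivial. If $U\ne\{0\}$, the claim follows from Lemma 4 and the induction hypothesis for the projected model.

Suppose that $U=\{0\}$. We show that $\beta\ge g(\mathbb R^D)/\chi$. If this fails, then $H(Z_n\mid\lfloor Z_n\rfloor,\mathcal E)\ge cn$ for all large $n$. The types with $t_n>Ln$ contribute at most $C\,\mathbb E[t_n\mathbf 1\{t_n>Ln\}]=o(n)$ to this entropy. Lemma 3 and the concavity of $\Phi$ therefore give

$$\sum_{k\ge0}\Phi(p_n(k))\ge cn\qquad\text{for all large }n. \tag{11}$$

Only scales $k\in K_{Ln}$ contribute to the sum.

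Observe also that

$$\sup_np_n(k)\to0\qquad\text{as }k\to\infty. \tag{12}$$

Otherwise we could successively choose infinitely many disjoint intervals $[k,k+Ln)$ with $p_n(k)$ bounded below, contrary to Lemma 5.

Take a large $n_0$ and put $n_j=n_{j-1}^A$. By Lemma 2, we can fix the integer $A\ge2$ so that $K_{Ln_{j-1}}$ is covered by a bounded number of intervals of length $n_j$.

Consider (11) with $n=n_j$, and discard the following scales.

1. Discard those with $k<k_0$ or within distance $Ln$ of $K_{Ln_{j-1}}$. There are $O(n)$ of them, so by (12) they contribute $o(n)$.
2. Discard those with $p_n(k)\le(\log n)^{-2}$. By Lemma 2, they contribute at most $Cn\log n\cdot\Phi((\log n)^{-2})=o(n)$.

On the remaining scales, $\Phi(p_n(k))\le Cp_n(k)\log\log n$. The sum of $p_n(k)$ over these scales is therefore at least $cn/\log\log n$. Keep only the residue class modulo $Ln$ with the largest sum. For all large $j$, that sum is at least

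$$\frac c{\log\log n_j}\ge\frac{c'}j.$$

The intervals $[k,k+Ln_j)$ kept at stage $j$ are disjoint, because their left endpoints lie in one residue class. Every interval kept at an earlier stage is shorter and starts in $K_{Ln_{j-1}}$. By the first discarding rule, it is disjoint from those of stage $j$.

We have built a disjoint family of intervals for which the sum in Lemma 5 is at least a tail of $\sum_jc'/j$. This series diverges, a contradiction. ∎

*Proof of Lemma 7.* Group the words in runs of $n$, and put $\tau_j=t_{jn}$. Then

$$X_\infty=\sum_{j\ge1}\lambda^{\tau_j}Y_j,$$

where the $Y_j$, together with their types, are i.i.d. copies of $\lambda^{-t_n}X_n$ and its types. Fix $C_0\ge1$ that bounds $|\omega(\lambda)|$ for all words. The terms after the $j$th then have a sum of norm at most $C_0\lambda^{\tau_j}$.

Let $q_j$ be the mass that $\mathrm{Law}(Y_j\mid\mathcal E)$ gives to the closed ball of radius $4C_0$ around $Y_j$. The ratio of $q_j$ to the mass of the unit grid cube containing $Y_j$ has expectation at most a constant independent of $n$. By Jensen's inequality,

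$$\mathbb E[-\log q_j]\ge b_n-C.$$

Choose $n$ with $b_n-C>dn\bar\ell\chi$. By the law of large numbers, the events

$$\Omega_{J_0}=\Big\{\prod_{j\le J}q_j\le\lambda^{d\tau_{J+1}}\text{ for all }J\ge J_0\Big\}$$

increase to an event of probability one.

Condition on $\mathcal E$ and fix $y$. Suppose that $|X_\infty-y|\le C_0\lambda^{\tau_J}$. Then each $Y_j$ with $j\le J$ lies in the ball $B_j$ of radius $2C_0$ centered at

$$\lambda^{-\tau_j}\Big(y-\sum_{i<j}\lambda^{\tau_i}Y_i\Big).$$

If $Y_j\in B_j$, then $q_j$ is at least the conditional mass of $B_j$. Hence $\mathbf 1\{Y_j\in B_j\}/q_j$ has conditional mean at most one given the earlier variables, and the product over $j\le J$ has mean at most one. For $J\ge J_0$, this gives

$$\mathbb P\big(\Omega_{J_0},\ |X_\infty-y|\le C_0\lambda^{\tau_J}\mid\mathcal E\big)\le\lambda^{d\tau_{J+1}}.$$

For small $r$, choose $J$ with $C_0\lambda^{\tau_{J+1}}<r\le C_0\lambda^{\tau_J}$. The right side is then at most $r^d$. Thus the conditional laws of $X_\infty$ restricted to the events $\Omega_{J_0}$ have the required property. ∎

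*Proof of Lemma 8.* It suffices to consider $\theta=1/\lambda\in[1+1/A,A]$ for a fixed $A$. The constants $C$ below depend only on $A$. Write $\|\cdot\|$ for the distance to the nearest integer.

Fix $\varepsilon>0$. For each integer $G$, we will choose a small $\delta_G>0$. Let $E_G$ be the set of $\theta$ for which the following holds for infinitely many $J$: there are $u\in[1,A]$ and integers $k_j\in[jG,(j+1)G)$, $0\le j<J$, such that

$$\|u\theta^{k_j}\|\le\delta_G\qquad\text{for all but at most }\varepsilon J\text{ indices }j. \tag{13}$$

Suppose that the asserted decay fails for some regular $T$. Then the product is $\eta^{-o(1)}$ along a sequence $\eta\to\infty$. Along this sequence, only $o(\log\eta)$ elements $t\in T$ have $\|\eta\lambda^t\|>\delta_G$.

Write $\eta=u\theta^n$ with $1\le u<\theta$, and put $J=\lfloor n/G\rfloor$. If $G$ is large, regularity shows that for large $n$ at most $\varepsilon J/2$ of the $J$ windows miss the set $n-T$. Hence $\theta\in E_G$ for all large $G$.

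We now cover $E_G$. There are at most $(2G)^J$ choices for the $k_j$ and for the exceptional indices in (13). Fix one choice, and let $M_j$ be an integer nearest to $y_j=u\theta^{k_j}\ge1$. We have

$$y_{j+1}=y_j(y_j/y_{j-1})^{r_j},\qquad r_j=\frac{k_{j+1}-k_j}{k_j-k_{j-1}}\le2G.$$

Changing $y_{j-1}$ and $y_j$ by at most $1/2$ changes their ratio by a factor of at most $3$. In this range, the partial derivatives of the right side are bounded by $C^G$.

Given $M_{j-1}$ and $M_j$, there are therefore at most $C^G$ possibilities for $M_{j+1}$. If $\delta_G$ is small enough, there is at most one possibility when none of $j-1,j,j+1$ is exceptional. In total, there are at most

$$(2G)^J\,C^{G(2+3\varepsilon J)}$$

sequences.

The last two integers of a sequence determine $\theta$ to within $C(1+1/A)^{-(J-2)G}$. Summing these covers over $J$ gives

$$\dim_HE_G\le C\Big(\varepsilon+\frac{\log(2G)}G\Big).$$

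The exceptional parameters lie in $\bigcup_{G\ge G_0}E_G$ for every $G_0$, so their dimension is at most $C\varepsilon$. Let $\varepsilon\to0$. ∎

*Proof of Lemma 9.* Consider the nonzero vector polynomials $f\in\mathbb K[z]^D$ with $\pi_Vf(\lambda)=0$. Let $V'$ be the orthogonal complement of the span of their leading coefficients.

Suppose that $f_1,\dots,f_j$ are such polynomials with independent leading coefficients. Some $j\times j$ minor of $(f_1,\dots,f_j)$ is then a nonzero polynomial over $\mathbb K$, and it does not vanish at $\lambda$. Thus the $f_i(\lambda)$ are independent vectors in $V^\perp$. Hence $j\le D-\dim V$, and so $\dim V'\ge\dim V$.

If two digit strings give the same value of $\pi_V\sum_{i\le k}\lambda^is_i$, then the difference of their $k$th digits is either zero or one of the leading coefficients above. Therefore $Y=\pi_V\sum_{i<n}\lambda^is_i$, together with $s_{k+1},s_{k+2},\dots$, determines $\pi_{V'}s_k$ for each $k<n$. The chain rule and stationarity give

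$$H(Y)\ge\sum_{k<n}I(Y;s_k\mid s_{k+1},s_{k+2},\dots)\ge nH(\pi_{V'}s_0\mid s_1,s_2,\dots).$$

Divide by $n$ and let $n\to\infty$. ∎

## References

[1] A. C. R. Martins, "Continuous opinions and discrete actions in opinion dynamics problems," *Int. J. Mod. Phys. C*, vol. 19, 2008.

[2] A. Leshem and A. Scaglione, "The impact of random actions on opinion dynamics," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 4, 2018.

[3] O. Abrahamsson, D. Danev and E. G. Larsson, "Strong convergence of a random actions model in opinion dynamics," arXiv:2401.16574, 2024.

[4] D. Acemoglu, G. Como, F. Fagnani and A. Ozdaglar, "Opinion fluctuations and disagreement in social networks," *Math. Oper. Res.*, vol. 38, 2013.

[5] F. Cao and R. Cortez, "Fractal opinions among interacting agents," arXiv:2408.01624, 2024; "The fractal geometry of opinion formation," arXiv:2601.21023, 2026.

[6] P. Erdős, "On a family of symmetric Bernoulli convolutions," *Amer. J. Math.*, vol. 61, 1939.

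[7] B. Solomyak, "On the random series $\sum\pm\lambda^n$ (an Erdős problem)," *Ann. of Math.*, vol. 142, 1995.

[8] P. Shmerkin, "On the exceptional set for absolute continuity of Bernoulli convolutions," *Geom. Funct. Anal.*, vol. 24, 2014.

[9] M. Hochman, "On self-similar sets with overlaps and inverse theorems for entropy," *Ann. of Math.*, vol. 180, 2014.

[10] A. Rapaport, "Proof of the exact overlaps conjecture for systems with algebraic contractions," *Ann. Sci. Éc. Norm. Supér.*, vol. 55, 2022.

[11] OpenAI, "The entropy-rate dimension formula for self-similar measures on the line," preprint, github.com/openai/math, 2026.

[12] T. Jordan and A. Rapaport, "Dimension of ergodic measures projected onto self-similar sets with overlaps," *Proc. Lond. Math. Soc.*, vol. 122, 2021.

[13] B. Bárány, K. Simon, B. Solomyak and A. Śpiewak, "Typical absolute continuity for classes of dynamically defined measures," *Adv. Math.*, vol. 399, 2022.

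[14] M. Hochman, "On self-similar sets with overlaps and inverse theorems for entropy in $\mathbb R^d$," arXiv:1503.09043, 2015.

[15] B. Solomyak, "Fourier decay and absolute continuity for typical homogeneous self-similar measures in $\mathbb R^d$ for $d\ge3$," arXiv:2508.14698, 2025.

[16] P. P. Varjú, "Absolute continuity of Bernoulli convolutions for algebraic parameters," *J. Amer. Math. Soc.*, vol. 32, 2019.

[17] E. Breuillard and P. P. Varjú, "On the dimension of Bernoulli convolutions," *Ann. Probab.*, vol. 47, 2019.

[18] S. Kittle and C. Kogler, "Dimension of contracting on average self-similar measures," arXiv preprint, 2025.

[19] S. Saglietti, P. Shmerkin and B. Solomyak, "Absolute continuity of non-homogeneous self-similar measures," *Adv. Math.*, vol. 335, 2018.

[20] Y. Peres, W. Schlag and B. Solomyak, "Sixty years of Bernoulli convolutions," in *Fractal Geometry and Stochastics II*. Birkhäuser, 2000.

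[21] S. P. Lalley, "Regenerative representation for one-dimensional Gibbs states," *Ann. Probab.*, vol. 14, 1986.

[22] K. Falconer, *Techniques in Fractal Geometry*. Wiley, 1997.

[23] P. Mattila, *Fourier Analysis and Hausdorff Dimension*. Cambridge University Press, 2015.
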